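# EXACT LARGE DEVIATION RATES FOR NONPARAMETRIC MAXIMUM LIKELIHOOD ESTIMATORS IN CONCAVE MODELS

Claude

*Autonomous unpublished manuscript*

Let a parameter be estimated from an i.i.d. sample by approximately maximizing, over a convex sieve, a likelihood built from concave functions of that parameter. The model may be wrong and may contain a nuisance parameter. For compact parameter sets and continuous likelihoods, Pfanzagl (1990) bounded the error probabilities by $C\delta^n$ with an unspecified $\delta<1$.

This paper improves his theorem in three ways. (i) Under the same conditions we obtain an upper bound with an explicit rate function. With known nuisance parameter this becomes a full large deviation principle, provided every value of finite rate is the unique maximizer under some distribution dominated by the true one. No moment or entropy condition is needed. Estimated nuisance parameters are covered under a joint large deviation assumption and a uniqueness assumption. (ii) With known nuisance parameter, we find the best $\delta$ valid in all such models for an error $\varepsilon$, measured in total variation if the model is correct. It equals $1-2\varepsilon^2+O(\varepsilon^3)$. (iii) Without compactness or continuity, for bounded likelihoods and norm-like losses, and subject to measurability, all asymptotic maximum likelihood estimators converge exponentially fast if and only if all of them are consistent.

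*Key words and phrases.* Maximum likelihood estimators, large deviation principle, mixtures, sieves, Bahadur efficiency.

## 1. The results

Let $(X,\mathscr A,P_0)$ be a probability space. Let $\Theta$ and $\mathrm A$ be first countable Hausdorff spaces, with $\mathrm A$ compact. The set $\mathrm A$ also carries the structure of a convex subset of a linear space, possibly unrelated to its topology. For $(\vartheta,\alpha)\in\Theta\times\mathrm A$ let $m(\cdot,\vartheta,\alpha):X\to[0,\infty)$ be measurable. We use the following conditions.

(1.1) The map $\alpha\to m(x,\vartheta,\alpha)$ is concave for all $x$ and $\vartheta$. (An exceptional null set can be deleted from $X$.)

(1.2) The sets $\mathrm A_n\subset\mathrm A$ are convex, and each nonempty open subset of $\mathrm A$ meets $\mathrm A_n$ for all large $n$.

(1.3) A point $\vartheta$ is called *regular* if, for each $\alpha$, the function $m(x,\cdot,\cdot)$ is continuous at $(\vartheta,\alpha)$ for $P_0$-a.a. $x$, and if $\mathrm B_\vartheta:=\{\beta\in\mathrm A: m(\cdot,\vartheta,\beta)>0\ P_0\text{-a.e.}\}$ is nonempty.

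As is tacit in Pfanzagl (1990), infima and suprema of $m(x,\cdot,\cdot)$ over products of open sets are taken to be measurable in $x$. Probabilities of events not known to be measurable are outer probabilities.

For $\mathbf x\in X^n$ put $\Lambda(\mathbf x,\vartheta,\alpha):=\prod_1^n m(x_\nu,\vartheta,\alpha)$, and let $Q_n$ be the empirical measure. We call $\alpha\in\mathrm A_n$ a *$\kappa$-maximizer at $(\mathbf x,\vartheta)$* if

$$\Lambda(\mathbf x,\vartheta,\alpha)>0\quad\text{and}\quad\Lambda(\mathbf x,\vartheta,\alpha)\ge e^{-n\kappa}\Lambda(\mathbf x,\vartheta,\beta)\quad\text{for all }\beta\in\mathrm A_n.\tag{1.4}$$

Given preliminary estimators $\vartheta^{(n)}:X^n\to\Theta$, we call $\alpha^{(n)}$, $n\in\mathbb N$, an *asymptotic maximum likelihood (a.m.l.) sequence* if, for some $\kappa_n\to0$, $\alpha^{(n)}(\mathbf x)$ is a $\kappa_n$-maximizer at $(\mathbf x,\vartheta^{(n)}(\mathbf x))$ for $P_0^n$-a.a. $\mathbf x$.

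Pfanzagl (1990) treats the case where $m>0$, $\vartheta_0$ is regular, the $\mathrm A_n$ are compact and increasing, and $n\kappa_n$ is constant. He assumes that some $\alpha_0$ satisfies $P_0(\log[m(\cdot,\vartheta_0,\alpha_0)/m(\cdot,\vartheta_0,\alpha)])>0$ for all $\alpha\ne\alpha_0$, and that

(1.5) for each neighborhood $U$ of $\vartheta_0$, the probabilities $P_0^n\{\vartheta^{(n)}\notin U\}$ are at most $C\delta^n$ for some $C>0$ and $\delta<1$.

He concludes that a bound of the same form holds for $P_0^n\{\alpha^{(n)}\notin V\}$, for each neighborhood $V$ of $\alpha_0$. Our aim is to find the true exponent.

For a probability measure (p-measure) $Q\ll P_0$, let $K(Q):=Q(\log dQ/dP_0)$, and let $M(\vartheta,Q)$ be the set of all $\alpha$ such that

$$m(\cdot,\vartheta,\alpha)>0\ \ Q\text{-a.e.}\quad\text{and}\quad Q\left(\frac{m(\cdot,\vartheta,\beta)}{m(\cdot,\vartheta,\alpha)}\right)\le1\quad\text{for all }\beta\in\mathrm A.\tag{1.6}$$

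This is the first order condition for a maximum of the expected log likelihood under $Q$. It makes sense whether or not $\log m$ is integrable. [See Lindsay (1983) for mixtures, and Larsson, Ramdas and Ruf (2025) for a general theory.] By the Lemma in Section 2 of Pfanzagl (1990), his condition on $\alpha_0$ implies $M(\vartheta_0,P_0)=\{\alpha_0\}$.

For regular $\vartheta$ define, with $c/0=\infty$ for $c>0$ and $e^{-\infty}=0$,

$$I(\vartheta,\alpha):=\sup_{t>0,\ \beta\in\mathrm B_\vartheta}\ -\log P_0\left(\exp\left[t\left(1-\frac{m(\cdot,\vartheta,\beta)}{m(\cdot,\vartheta,\alpha)}\right)\right]\right).\tag{1.7}$$

**PROPOSITION.** *If* (1.1) *holds and $\vartheta$ is regular, then $I(\vartheta,\cdot)$ is lower semicontinuous, and*

$$I(\vartheta,\alpha)=\inf\{K(Q):Q\ll P_0,\ \alpha\in M(\vartheta,Q)\}.\tag{1.8}$$

Fix $\vartheta_0$ and write $I(\alpha):=I(\vartheta_0,\alpha)$. We call $\alpha$ *exposed* if $M(\vartheta_0,R)=\{\alpha\}$ for some p-measure $R\ll P_0$. The value $K(R)$ may be infinite.

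**THEOREM 1.** *Assume* (1.1) *and* (1.2). *Let $\vartheta_0$ be regular and let $\alpha^{(n)}$ be an a.m.l. sequence.*

(i) *If $F\subset\mathrm A$ is closed and $c<\inf_F I$, there is a neighborhood $U$ of $\vartheta_0$ such that for all large $n$,*
$$P_0^n\{\alpha^{(n)}\in F\}\le e^{-nc}+P_0^n\{\vartheta^{(n)}\notin U\}.$$

(ii) *If $G\subset\mathrm A$ is open and contains an exposed point $\alpha$ with $I(\alpha)<c$, there is a neighborhood $U$ of $\vartheta_0$ such that for all large $n$,*
$$P_0^n\{\alpha^{(n)}\in G\}\ge e^{-nc}-P_0^n\{\vartheta^{(n)}\notin U\}.$$

*In particular, suppose that $\vartheta^{(n)}\equiv\vartheta_0$ and that every $\alpha$ with $I(\alpha)<\infty$ is exposed. Then $\alpha^{(n)}$ satisfies the large deviation principle with rate function $I$: for closed $F$ and open $G$,*

$$\limsup_{n\to\infty}\frac1n\log P_0^n\{\alpha^{(n)}\in F\}\le-\inf_FI,\qquad\liminf_{n\to\infty}\frac1n\log P_0^n\{\alpha^{(n)}\in G\}\ge-\inf_GI.$$

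The rate depends neither on the sieve nor on the tolerances $\kappa_n$. For mixtures, the condition on exposed points follows from ordinary identifiability.

Let $\mathrm H$ be a locally compact Hausdorff space with countable base. Let $p(\cdot,\eta)$, $\eta\in\mathrm H$, be positive probability densities with respect to a $\sigma$-finite measure $\mu$, such that each $p(x,\cdot)$ is continuous and vanishes at infinity. Let $\mathscr G$ be the compact metrizable space of sub-probability measures on $\mathrm H$, with the vague topology. Put $p(x,\Gamma):=\int p(x,\eta)\Gamma(d\eta)$, and let $P_\Gamma$ be the measure with this density. We take $\mathrm A=\mathscr G$ and $m(x,\vartheta,\Gamma)=p(x,\Gamma)$, with no nuisance parameter.

**COROLLARY 1.** *Assume that distinct p-measures $\Gamma$ give distinct $P_\Gamma$, and let $P_0$ be any p-measure equivalent to $\mu$. Then every a.m.l. sequence over a sieve fulfilling* (1.2) *satisfies the large deviation principle in $\mathscr G$ with rate function*

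$$I(\Gamma)=\sup_{t>0,\ \Gamma'\ne0}\ -\log\int\exp\left[t\left(1-\frac{p(x,\Gamma')}{p(x,\Gamma)}\right)\right]P_0(dx).$$

*Moreover, $I(\Gamma)=\infty$ unless $\Gamma(\mathrm H)=1$.*

When $\vartheta$ is estimated, the exponent may depend on the joint behavior of $\vartheta^{(n)}$ and the sample. Let $\mathscr P$ be the set of p-measures on $\mathscr A$, with the topology generated by the maps $Q\to Q(g)$, $g$ bounded and measurable.

**THEOREM 2.** *Assume* (1.1) *and* (1.2). *Suppose that $(\vartheta^{(n)},Q_n)$ satisfies the large deviation principle in $\Theta\times\mathscr P$ with a rate function $J$ having compact level sets. Suppose also that, whenever $J(\vartheta,Q)<\infty$, the point $\vartheta$ is regular and $M(\vartheta,Q)$ has at most one element. Then every a.m.l. sequence satisfies the large deviation principle with rate function*

$$\alpha\to\inf\{J(\vartheta,Q):J(\vartheta,Q)<\infty,\ \alpha\in M(\vartheta,Q)\}.$$

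If $X$ is Polish and $\vartheta^{(n)}=T(Q_n)$ with $T$ continuous, the first assumption follows from Sanov's theorem [Dembo and Zeitouni (1998), Theorem 6.2.10]. The uniqueness assumption holds if functions $m(\cdot,\vartheta,\alpha)$ with different $\alpha$ agree only on $P_0$-null sets. By analyticity this is the case for normal location mixtures with scale $\vartheta$, if $P_0$ has a Lebesgue density.

We next show that Pfanzagl's $\delta$ can be chosen without knowing the model. Suppose that $M(\vartheta_0,P_0)=\{\alpha_0\}$, and put

$$r_\alpha:=\frac{m(\cdot,\vartheta_0,\alpha)}{m(\cdot,\vartheta_0,\alpha_0)},\qquad d(\alpha):=P_0\big((1-r_\alpha)^+\big).\tag{1.9}$$

If the $m(\cdot,\vartheta_0,\alpha)$ are densities of p-measures $P_\alpha$ and $P_0=P_{\alpha_0}$, then $d(\alpha)$ is the total variation distance $\|P_\alpha-P_0\|:=\sup_S|P_\alpha(S)-P_0(S)|$. For $y\in(0,1)$ let

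$$t:=\frac{e^{y-1}-y^2}{1-y},\qquad a:=\frac{e^{t-1}}{t},\qquad b:=a\,y^2e^{1-y},\tag{1.10}$$

and for $\varepsilon\in(0,1)$ let

$$\delta(\varepsilon):=\inf_{0<y<1}\big[(1-\varepsilon)a+\varepsilon b\big].\tag{1.11}$$

**THEOREM 3.** *Assume* (1.1) *and* (1.2). *Let $\vartheta_0$ be regular, $M(\vartheta_0,P_0)=\{\alpha_0\}$ and $\varepsilon\in(0,1)$.*

(i) *Every neighborhood of $\alpha_0$ contains a set $\{d<\varepsilon'\}$ with $\varepsilon'>0$, and these sets are open. For every a.m.l. sequence and every $\delta>\delta(\varepsilon)$ there is a neighborhood $U$ of $\vartheta_0$ such that for all large $n$,*
$$P_0^n\{d(\alpha^{(n)})\ge\varepsilon\}\le\delta^n+P_0^n\{\vartheta^{(n)}\notin U\}.$$

(ii) *Suppose that the functions $r_\alpha/(1+r_\alpha)$, $\alpha\in\mathrm A$, are covered by $N$ brackets of $L_1(P_0)$-size at most $\xi$. If $\vartheta^{(n)}\equiv\vartheta_0$, $\alpha_0\in\mathrm A_n$ and $\kappa_n=0$, then for this $n$,*
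$$P_0^n\{d(\alpha^{(n)})\ge\varepsilon\}\le N\,(\delta(\varepsilon)+4\xi)^n.$$

(iii) *The constant $\delta(\varepsilon)$ is best possible. There is a correctly specified mixture of two distributions on three points whose maximum likelihood estimator satisfies $P_0^n\{d(\alpha^{(n)})\ge\varepsilon\}^{1/n}\to\delta(\varepsilon)$.*

(iv) *We have $\delta(\varepsilon)<1$ and $\delta(\varepsilon)\le e^{1/e}(1-\varepsilon)$. As $\varepsilon\to0$, $\delta(\varepsilon)=1-2\varepsilon^2+O(\varepsilon^3)$.*

Under (1.5), parts (i) and (iv) contain Pfanzagl's theorem. His proof rests on the quantity $P_0(2r_\alpha/(1+r_\alpha))$. This equals $1-\varepsilon^2$ for the two-point distributions $\frac12(1+\varepsilon,1-\varepsilon)$ and $\frac12(1-\varepsilon,1+\varepsilon)$, so for small $\varepsilon$ that argument gives at best about half of the optimal model-free exponent. In the following case no consistent estimator can improve on the constant 2.

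**COROLLARY 2.** *Consider mixtures of the distributions $N(\eta,1)$, $\eta\in\mathbb R$. Let $P_0=P_{\Gamma_0}$, where the support of $\Gamma_0$ has an accumulation point in $\mathbb R$. Then every measurable a.m.l. sequence of p-measures $\Gamma^{(n)}$, over a sieve fulfilling* (1.2), *satisfies*

$$\lim_{\varepsilon\to0}\ \liminf_{n\to\infty}\frac1{n\varepsilon^2}\log P_0^n\{\|P_{\Gamma^{(n)}}-P_0\|\ge\varepsilon\}=-2,$$

*and likewise with $\limsup_n$. For any measurable estimator sequence that is consistent in total variation under every mixture, the corresponding lower limit is at least $-2$.*

Finally, we ask when exponential bounds hold if $\mathrm A$ has no topology at all. Now let $d:\mathrm A\to[0,\infty)$ be any function with

$$d((1-u)\alpha+u\beta)\ge d(\alpha)-u\qquad\text{for }\alpha,\beta\in\mathrm A,\ u\in[0,1].\tag{1.12}$$

An example is the distance from $\alpha_0$ in any seminorm for which $\mathrm A$ has diameter at most 1, such as total variation on a convex class of p-measures. Let $E_n(U,\varepsilon,\kappa)$ be the set of all $\mathbf x\in X^n$ such that, for some $\vartheta\in U$, there is a $\kappa$-maximizer $\alpha$ at $(\mathbf x,\vartheta)$ with $d(\alpha)\ge\varepsilon$. Put $h(u):=-u\log u-(1-u)\log(1-u)$.

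**THEOREM 4.** *Assume* (1.1) *and* (1.12). *Let the sets $\mathrm A_n$ be convex, with $0<\sup_{\alpha\in\mathrm A_n}m(x,\vartheta,\alpha)<\infty$ for all $x,\vartheta,n$. Assume that the sets $E_n(U,\varepsilon,\kappa)$, $U$ open, are measurable for the completion of $P_0^n$. Then for all $n$, open $U$, $\kappa>0$, $u\in(0,\frac12]$ and $\varepsilon>u$,*

$$P_0^n\big(E_n(U,\varepsilon,\kappa)\big)\,\Big[1-P_0^n\big(E_n(U,\varepsilon-u,2\kappa+2h(u))\big)\Big]\le e^{-nu^2/2}.\tag{1.13}$$

*Consequently, the following are equivalent. Both refer to all a.m.l. sequences, measurable or not, whose preliminary estimators fulfill* (1.5).

(a) *For every such sequence and every $\varepsilon>0$, $P_0^n\{d(\alpha^{(n)})\ge\varepsilon\}\to0$.*

(b) *For every such sequence and every $\varepsilon>0$, there are $C>0$ and $\delta<1$ such that $P_0^n\{d(\alpha^{(n)})\ge\varepsilon\}\le C\delta^n$ for all $n$.*

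**REMARK 1.** Pfanzagl's conditions alone do not give a large deviation principle, so the condition on exposed points cannot be omitted. Let $P_0$ be uniform on $\{1,2\}$, and let $\mathrm A=[0,1]$, $m(1,\alpha)=1$ and $m(2,\alpha)=1+\alpha$. The likelihood is maximal only at $\alpha=1$, unless all observations equal 1, in which case it is constant. On that event choose the estimate 0 for even $n$ and 1 for odd $n$. Then $P_0^n\{\alpha^{(n)}<1\}$ alternates between $2^{-n}$ and 0.

**REMARK 2.** Exact exponents are known for finite-dimensional M-estimators. [See Kester and Kallenberg (1986), Joutard (2004) and Arcones (2006).] Formula (1.7) is the counterpart of their Chernoff-type rates, with an infinite system of inequalities in place of the estimating equation. Shen (2001) gives conditions under which sieve estimators of functionals in general parameter spaces attain the bound of Bahadur (1960) as $\varepsilon\to0$. Theorems 1–3 concern deviations of fixed size.

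For nonparametric likelihoods, Wong and Shen (1995) prove exponential inequalities under entropy conditions, and van de Geer (1996) and Patilea (2001) obtain rates of convergence in convex models. Recent bounds for approximate maximizers in normal and exponential family mixtures are due to Ghosh, Guntuboyina, Mukherjee and Tran (2026) and Zhang (2026). These results give upper bounds without identifying the exponent. They also treat errors that shrink with $n$, and in that respect they are not superseded here. We know of no earlier large deviation principle for the nonparametric maximum likelihood estimator in general mixture models, and of no earlier occurrence of (1.11) or (1.13).

**REMARK 3.** Several tools below are borrowed. Comparing the estimator with a convex combination of itself and a competitor, and then using a finite cover, is the method of Pfanzagl (1988, 1990). The 1990 proof uses the weight $\frac12$; we let the weight tend to 0 and optimize an exponent. Deriving rates from continuous functionals of $Q_n$ goes back at least to Groeneboom, Oosterhoff and Ruymgaart (1979). Relation (1.8) is an instance of the duality for I-projections [see Csiszár (1975)]. Lemma 4 is a form of the blowing-up inequality [see Marton (1986)], proved by the induction of Maurey (1991).

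What has to be added for the lower bound is a way of dealing with sets $M(\vartheta_0,Q)$ that have several elements. This is done in step (ii) of the proof of Theorem 1.

## 2. Proofs

When $\vartheta$ is fixed we write $m_\alpha$, $M(Q)$ and $\mathrm B$. Two facts will be used repeatedly.

(2.1) Let $\alpha\in M(Q)$ and $\alpha'\in\mathrm A$. If $\alpha'\in M(Q)$, then $m_{\alpha'}=m_\alpha$ $Q$-a.e. Otherwise $Q(m_\alpha/m_{\alpha'})>1$.

Indeed, $z:=m_{\alpha'}/m_\alpha$ satisfies $Q(z)\le1$, and $z+1/z>2$ unless $z=1$. Hence $Q(1/z)\le1$ forces $z=1$ $Q$-a.e., and then $\alpha'\in M(Q)$. Conversely, $\alpha'\in M(Q)$ gives $Q(1/z)\le1$.

(2.2) If $\vartheta$ is regular and $\alpha\notin M(Q)$, then $Q(m_\beta/m_\alpha)>1$ for some $\beta\in\mathrm B$.

If $Q\{m_\alpha=0\}>0$, any $\beta\in\mathrm B$ will do. Otherwise take $\beta'$ violating (1.6), and let $\beta=(1-u)\beta'+u\beta''$ with $\beta''\in\mathrm B$ and $u>0$ small.

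In Lemmas 1 and 2 we assume (1.1) and (1.2), and $\alpha^{(n)}$ is an a.m.l. sequence.

**LEMMA 1.** *Let $\vartheta$ be regular, $\alpha\in\mathrm A$ and $\beta\in\mathrm B_\vartheta$. There are open sets $U_k\ni\vartheta$, $V_k\ni\alpha$ and measurable functions $\rho_k:X\to[0,k]$, increasing $P_0$-a.e. to $m_\beta/m_\alpha$, with the following properties.*

(a) *$m(\cdot,\vartheta',\beta)\ge\rho_k\,m(\cdot,\vartheta',\alpha')$ for $\vartheta'\in U_k$ and $\alpha'\in V_k$.*

(b) *For each $k$, all large $n$ and $P_0^n$-a.a. $\mathbf x$, the relations $\vartheta^{(n)}\in U_k$ and $\alpha^{(n)}\in V_k$ imply*
$$Q_n\big(\log(1-s+s\rho_k)\big)\le\kappa_n\qquad\text{for all }s\in(0,1).$$

PROOF. Let $U_k,V_k,W_k$ be decreasing open neighborhood bases at $\vartheta,\alpha,\beta$, and put
$$\rho_k(x):=\min\left\{k,\ \frac{\inf_{U_k\times W_k}m(x,\cdot,\cdot)}{k^{-1}+\sup_{U_k\times V_k}m(x,\cdot,\cdot)}\right\}.$$
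The convergence follows from (1.3). The inequality in (a) holds with any $\beta'\in W_k$ in place of $\beta$. For large $n$ we can choose $\beta'\in\mathrm A_n\cap W_k$. Then $(1-s)\alpha^{(n)}+s\beta'\in\mathrm A_n$, and by concavity
$$m\big(\cdot,\vartheta^{(n)},(1-s)\alpha^{(n)}+s\beta'\big)\ge(1-s+s\rho_k)\,m(\cdot,\vartheta^{(n)},\alpha^{(n)}).$$
Inserting this in (1.4) gives (b). □

**LEMMA 2.** *Let $\vartheta$ be regular, $Q\ll P_0$, and let $G\supset M(\vartheta,Q)$ be open. There are an open set $U\ni\vartheta$ and bounded measurable functions $g_1,\dots,g_l$ with $Q(g_j)>0$ such that the open set*
$$\mathscr N:=\{(\vartheta',Q'):\vartheta'\in U,\ Q'(g_j)>0\text{ for all }j\}$$
*has the following properties.*

(a) *If $(\vartheta',Q')\in\mathscr N$ and $Q'\ll P_0$, then $M(\vartheta',Q')\subset G$.*

(b) *For all large $n$ and $P_0^n$-a.a. $\mathbf x$, $(\vartheta^{(n)},Q_n)\in\mathscr N$ implies $\alpha^{(n)}\in G$.*

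PROOF. Let $\alpha\notin G$. Choose $\beta$ by (2.2) and apply Lemma 1. By monotone convergence, $Q(\rho_k)>1$ for some $k$. Since $\rho_k$ is bounded, $2\zeta:=Q(\log(1-s+s\rho_k))$ is positive for some small $s>0$. Put $g:=\log(1-s+s\rho_k)-\zeta$, so that $Q(g)>0$.

If $\vartheta'\in U_k$ and $M(\vartheta',Q')$ meets $V_k$, Lemma 1(a) gives $Q'(\rho_k)\le1$, and hence $Q'(g)<0$. For large $n$ we have $\kappa_n\le\zeta$. By Lemma 1(b), the relations $\vartheta^{(n)}\in U_k$ and $\alpha^{(n)}\in V_k$ then give $Q_n(g)\le0$.

Cover the compact set $\mathrm A-G$ by finitely many of the sets $V_k$ so obtained. Take the corresponding functions $g$, and let $U$ be the intersection of the corresponding sets $U_k$. □

The next lemma is the usual change of measure.

**LEMMA 3.** *If $K(Q)<c$ and $Q^n(S_n)\to1$, then $P_0^n(S_n)\ge e^{-nc}$ for all large $n$.*

PROOF. Let $q=dQ/dP_0$ and $K(Q)<c'<c$. The sets $S_n':=S_n\cap\{\sum_1^n\log q(x_\nu)\le nc'\}$ satisfy $Q^n(S_n')\to1$ and $P_0^n(S_n')\ge e^{-nc'}Q^n(S_n')$. □

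**LEMMA 4.** *Let $S,S'\subset X^n$ be measurable, and suppose that each point of $S$ differs from each point of $S'$ in at least $un$ coordinates. Then $P_0^n(S)P_0^n(S')\le e^{-nu^2/2}$.*

PROOF. Let $\Delta(\mathbf x,\mathbf y)$ be the number of coordinates in which $\mathbf x$ and $\mathbf y$ differ. We claim that bounded measurable $f,g\ge0$ with $f(\mathbf x)g(\mathbf y)\le e^{u\Delta(\mathbf x,\mathbf y)}$ satisfy $P_0^n(f)P_0^n(g)\le(\cosh u)^n$.

For $n=1$, the numbers $f(x)g(y)$ and $f(y)g(x)$ are at most $e^u$, and their product is at most 1. Their sum is therefore at most $2\cosh u$, and integration gives the claim. For $n>1$, let $\bar f,\bar g$ be the integrals of $f,g$ over the first $n-1$ coordinates. By induction, $\bar f(x)\bar g(y)\le(\cosh u)^{n-1}e^{u\Delta(x,y)}$, and the case $n=1$ applies.

Now take $f=e^{nu^2}1_S$ and $g=1_{S'}$, and use $\cosh u\le e^{u^2/2}$. □

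PROOF OF THE PROPOSITION. (i) By (1.3) and bounded convergence, each integral in (1.7) is continuous in $\alpha$. Hence $I(\vartheta,\cdot)$ is lower semicontinuous. Letting $t\downarrow0$ shows that $I\ge0$.

Let $\alpha\in M(Q)$, $K(Q)<\infty$, $q=dQ/dP_0$, and $\rho=m_\beta/m_\alpha$ with $\beta\in\mathrm B$. By Jensen's inequality,
$$P_0(e^{t(1-\rho)})\ge Q(e^{t(1-\rho)}/q)\ge\exp[t\,Q(1-\rho)-K(Q)]\ge e^{-K(Q)}.$$
This proves "$\le$" in (1.8).

(ii) Let $c>0$, and suppose that $\alpha\notin M(Q)$ for all $Q$ in $\mathscr K:=\{Q:K(Q)\le c\}$. It remains to show that $I(\vartheta,\alpha)\ge c$.

The densities of the measures in $\mathscr K$ form a convex, closed and uniformly integrable subset of $L_1(P_0)$, which is therefore weakly compact. By (2.2), each $Q\in\mathscr K$ satisfies $Q(f)>1$ for some function $f=\min\{m_\beta/m_\alpha,k\}$ with $\beta\in\mathrm B$, $k\in\mathbb N$. By compactness, finitely many such functions $f_1,\dots,f_l$, belonging to $\beta_1,\dots,\beta_l$, suffice for all of $\mathscr K$.

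The compact convex set $\{(Q(f_j)-1)_{j\le l}:Q\in\mathscr K\}$ is thus disjoint from $(-\infty,0]^l$. Strict separation yields $\zeta>0$ and weights $\lambda_j\ge0$ with sum 1 such that $f:=\sum\lambda_jf_j$ satisfies $Q(f)\ge1+\zeta$ on $\mathscr K$. By concavity, $\beta:=\sum\lambda_j\beta_j$ lies in $\mathrm B$, and $f\le m_\beta/m_\alpha$ a.e.

Put $Z(t):=P_0(e^{t(1-f)})$, and let $R_t$ have $P_0$-density $e^{t(1-f)}/Z(t)$. The function $t\to K(R_t)$ is continuous and vanishes at 0. Whenever $t>0$ and $K(R_t)\le c$,
$$I(\vartheta,\alpha)\ge-\log Z(t)=K(R_t)+t\,(R_t(f)-1)\ge K(R_t)+t\zeta.$$
Either $K(R_t)=c$ for some $t>0$, or $K(R_t)<c$ for all $t$. In both cases $I(\vartheta,\alpha)\ge c$. □

PROOF OF THEOREM 1. (i) Let $c<c'<\inf_FI$ and $\alpha\in F$. Choose $t$ and $\beta$ with $P_0(\exp[t(1-m_\beta/m_\alpha)])<e^{-c'}$, and apply Lemma 1 at $\vartheta_0$. By bounded convergence, $P_0(e^{t(1-\rho_k)})<e^{-c'}$ for some $k$. As $s\downarrow0$, the function $(1-s+s\rho_k)^{-t/s}$ tends uniformly to $e^{t(1-\rho_k)}$. So we can fix $s$ with
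$$P_0\big((1-s+s\rho_k)^{-t/s}\big)<e^{-c'}.$$
By Lemma 1(b) and Markov's inequality, for large $n$,
$$P_0^n\{\vartheta^{(n)}\in U_k,\ \alpha^{(n)}\in V_k\}\le P_0^n\Big\{\prod_1^n(1-s+s\rho_k(x_\nu))^{-t/s}\ge e^{-n\kappa_nt/s}\Big\}\le e^{n(\kappa_nt/s-c')}.$$
Cover $F$ by finitely many such sets $V_k$, and let $U$ be the intersection of the corresponding sets $U_k$. Since $\kappa_n\to0$, assertion (i) follows.

(ii) By the Proposition there is $Q$ with $\alpha\in M(Q)$ and $K(Q)<c$. The set $M(Q)$ need not lie in $G$, so we perturb $Q$.

Let $M(R)=\{\alpha\}$, and put $S_k:=\{dR/dP_0\le k\}$ and
$$F_k:=\{\alpha'\in\mathrm A-G:R(1_{S_k}m_\alpha/m_{\alpha'})\le1\}.$$
These sets decrease. They are closed by (1.3) and Fatou's lemma. By (2.1) and monotone convergence their intersection is empty. Since $\mathrm A$ is compact, $F_k=\varnothing$ for some $k$, and we may assume $R(S_k)>0$. The conditional measure $R':=R(\cdot\,|S_k)$ has a bounded density, so $K(R')<\infty$. Moreover,
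$$R'(m_\alpha/m_{\alpha'})>1\qquad\text{for all }\alpha'\notin G.$$

By (2.1), $Q(m_\alpha/m_{\alpha'})\ge1$ for all $\alpha'$. Hence, for every $u\in(0,1)$, the measure $Q':=(1-u)Q+uR'$ satisfies $Q'(m_\alpha/m_{\alpha'})>1$ for all $\alpha'\notin G$. This implies $M(Q')\subset G$. Since $R'$ does not depend on $u$ and $K$ is convex, we can choose $u$ so small that $K(Q')<c$.

Apply Lemma 2 to $(\vartheta_0,Q')$ and $G$. By the law of large numbers, the events $\{Q_n(g_j)>0\text{ for all }j\}$ have $Q'^n$-probability tending to 1. By Lemma 3 their $P_0^n$-probability is eventually at least $e^{-nc}$. By Lemma 2(b) they are, for large $n$ and up to null sets, contained in $\{\alpha^{(n)}\in G\}\cup\{\vartheta^{(n)}\notin U\}$. This proves (ii). □

PROOF OF COROLLARY 1. The map $\Gamma\to p(x,\Gamma)$ is affine and vaguely continuous, and it is positive for $\Gamma\ne0$. So (1.1) and (1.3) hold. Infima and suprema over open sets are measurable because $\mathscr G$ is separable and metrizable.

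Clearly $I(0)=\infty$. If $0<\Gamma(\mathrm H)<1$, take $\Gamma'=\Gamma/\Gamma(\mathrm H)$ and let $t\to\infty$ to obtain $I(\Gamma)=\infty$.

If $\Gamma(\mathrm H)=1$, then $P_\Gamma\ll P_0$ and $P_\Gamma(p(\cdot,\Gamma')/p(\cdot,\Gamma))=\Gamma'(\mathrm H)\le1$, so $\Gamma\in M(P_\Gamma)$. By (2.1), any $\Gamma'\in M(P_\Gamma)$ has $P_{\Gamma'}=P_\Gamma$. It is therefore a p-measure, and equals $\Gamma$. Thus $\Gamma$ is exposed, and Theorem 1 applies. □

PROOF OF THEOREM 2. (i) Let $J(\vartheta,Q)<\infty$. Then $Q\ll P_0$. Indeed, if $P_0(S)=0<Q(S)$, the open set $\Theta\times\{Q':Q'(S)>0\}$ contains $(\vartheta,Q)$ and has probability 0 for every $n$, which contradicts the lower bound for $J$. In the same way, Lemma 2(b) with $G=\varnothing$ shows that $M(\vartheta,Q)\ne\varnothing$.

Hence $M(\vartheta,Q)=\{\pi(\vartheta,Q)\}$ for a map $\pi$ on $\{J<\infty\}$, and $\pi$ is continuous by Lemma 2(a). The level sets of the asserted rate function are the images under $\pi$ of those of $J$, and so they are compact.

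(ii) Let $G$ be open and $\pi(\vartheta,Q)\in G$. Lemma 2(b) and the lower bound for the open set $\mathscr N$ give $\liminf n^{-1}\log P_0^n\{\alpha^{(n)}\in G\}\ge-J(\vartheta,Q)$.

(iii) Let $F$ be closed, and let $c$ be less than the infimum of the asserted rate function over $F$. Then $\pi$ maps the compact set $\{J\le c\}$ into $\mathrm A-F$. Cover $\{J\le c\}$ by finitely many sets $\mathscr N$ from Lemma 2, applied with $G=\mathrm A-F$. For large $n$, the event $\alpha^{(n)}\in F$ a.s. forces $(\vartheta^{(n)},Q_n)$ into the complement of their union. This complement is closed, and $J>c$ on it. Hence $\limsup n^{-1}\log P_0^n\{\alpha^{(n)}\in F\}\le-c$. □

PROOF OF THEOREM 3. (i) The function $d$ is continuous by bounded convergence, and $d(\alpha_0)=0$. Since $P_0(r_\alpha)\le1$, the relation $d(\alpha)=0$ implies $r_\alpha=1$ a.e., and hence $\alpha=\alpha_0$. So $d$ is bounded away from 0 outside any neighborhood of $\alpha_0$.

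Fix $y\in(0,1)$, with $t,a,b$ as in (1.10). From $y<e^{y-1}<1-y+y^2$ we obtain $y<t<1$ and $b<a$. Put $e_t(r):=\exp(t-t/r)$, with $e_t(0)=0$. We claim that

$$e_t(r)\le a\min\{r,1\}+b\,(r-1)^+\quad\text{for }r\ge0,\qquad\text{with equality at }r=0,\ t,\ t/y.\tag{2.3}$$

The inequality $ze^{1-z}\le1$, with $z=t/r$, gives $e_t(r)\le ar$, with equality at $0$ and $t$. Since $e_t''(r)=e_t(r)\,t(t-2r)/r^4$, the function $e_t$ is concave on $[1,\infty)$. At $r=t/y>1$ it has the value $ate^{1-y}$ and the slope $b$. The value of this tangent at $r=1$ is
$$ae^{1-y}\big[t-y^2(t/y-1)\big]=ae^{1-y}\big[t(1-y)+y^2\big]=a.$$
This proves (2.3).

Since $P_0(r_\alpha)\le1$, we have $P_0((r_\alpha-1)^+)\le d(\alpha)$. For $d(\alpha)\ge\varepsilon$, relation (2.3) therefore gives

$$P_0(e_t(r_\alpha))\le a(1-d(\alpha))+b\,d(\alpha)\le(1-\varepsilon)a+\varepsilon b.\tag{2.4}$$

Taking $\beta=\alpha_0$ in (1.7), we find $I\ge-\log\delta(\varepsilon)$ on the closed set $\{d\ge\varepsilon\}$. Now apply Theorem 1(i).

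(ii) Compare $\alpha^{(n)}$ in (1.4) with $(1-s)\alpha^{(n)}+s\alpha_0$ and let $s\downarrow0$. This gives $Q_n(1/r_{\alpha^{(n)}})\le1$ a.s., that is, $\prod_1^ne_t(r_{\alpha^{(n)}}(x_\nu))\ge1$.

We have $e_t(r)=\chi(r/(1+r))$, where $\chi(v):=\exp(2t-t/v)$ is increasing on $[0,1]$ and $\chi'\le4e^{2t-2}/t$. From $a<e_t(t/y)<e^t$ we get $t>1/e$. The convex function $e^{2t-2}/t$ is at most 1 at $t=1/e$ and at $t=1$, so $\chi'\le4$.

Consider a bracket containing $r_\alpha/(1+r_\alpha)$ for some $\alpha$ with $d(\alpha)\ge\varepsilon$. Let $v$ be its upper function, truncated at 1. By (2.4), $P_0(\chi(v))\le(1-\varepsilon)a+\varepsilon b+4\xi$. If $d(\alpha^{(n)})\ge\varepsilon$, then $\prod_1^n\chi(v(x_\nu))\ge1$ for one of these at most $N$ functions $v$. Apply Markov's inequality and take the infimum over $y$.

(iii) The continuous function
$$y\to1+\frac{tye^{1-y}}{1-t}+\frac y{t-y}$$
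tends to 1 as $y\to0$ and to $\infty$ as $y\to1$. Choose $y$ at which it equals $1/\varepsilon$. Let $P_0$ give to the points $0,1,2$ the masses
$$\pi_0=\varepsilon(1-ye^{1-y}),\qquad\pi_1=\frac{\varepsilon ye^{1-y}}{1-t},\qquad\pi_2=\frac{\varepsilon y}{t-y}.$$
These are positive and have sum 1. Let $r$ take the values $0,t,t/y$ at these points. Then $P_0((1-r)^+)=P_0((r-1)^+)=\varepsilon$, so $r$ is a probability density with respect to $P_0$.

Take $\mathrm A_n=\mathrm A=[0,1]$ and $m_\alpha=1-\alpha+\alpha r$. Then $\alpha_0=0$ and $d(\alpha)=\alpha\varepsilon$. The maximum likelihood estimator equals 1 if and only if no observation equals 0 and $\sum_1^n(1-1/r(x_\nu))\ge0$. We apply the theorem of Chernoff (1952) conditionally on no observation being 0. It shows that the $n$th root of the probability of this event tends to
$$\inf_{\tau\ge0}\big[\pi_1e^{\tau(1-1/t)}+\pi_2e^{\tau(1-y/t)}\big].$$
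The function in brackets is convex in $\tau$. Its derivative at $\tau=t$ is $-\varepsilon ye^{t-y}/t+\varepsilon ye^{t-y}/t=0$. So the infimum is $P_0(e_t(r))$. By the cases of equality in (2.3), this equals $(1-\varepsilon)a+\varepsilon b$, which is at least $\delta(\varepsilon)$. The opposite inequality follows from part (i).

(iv) Letting $y\to0$ in (1.11) gives $\delta(\varepsilon)\le e^{1/e}(1-\varepsilon)$. For $y=1-4\varepsilon$ we have
$$t=1-2\varepsilon+O(\varepsilon^2),\qquad a=1+2\varepsilon^2+O(\varepsilon^3),\qquad b/a=1-4\varepsilon+O(\varepsilon^2).$$
Hence $\delta(\varepsilon)\le1-2\varepsilon^2+O(\varepsilon^3)$. As $b<a$, the function $\delta(\cdot)$ is nonincreasing, so $\delta(\varepsilon)<1$ for all $\varepsilon$.

For the reverse estimate, apply part (i) to the Bernoulli model with true parameter $\frac12$. There the estimator is the sample mean, whose deviations of size $\varepsilon$ have exponent $2\varepsilon^2+O(\varepsilon^4)$. □

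PROOF OF COROLLARY 2. The upper bound, and the consistency of a.m.l. sequences under every mixture, follow from Theorem 3. It remains to prove the lower bound for consistent estimators.

Let $\varphi$ be the standard normal density. For bounded measurable $g$ with $\Gamma_0(g)=0$ put
$$\psi_g(x):=\int\varphi(x-\eta)g(\eta)\,\Gamma_0(d\eta)\big/p(x,\Gamma_0).$$
This function is bounded, and for small $u$ the measure with $P_0$-density $1+u\psi_g$ is a mixture.

We show that the $\psi_g$ are dense among the centered functions in $L_2(P_0)$. Let $f$ be centered and orthogonal to all of them, and put $D(\eta):=\int f(x)\varphi(x-\eta)\,dx$. Since $p(x,\Gamma_0)\ge c\,\varphi(|x|+c')$ for some $c,c'>0$, the Cauchy–Schwarz inequality shows that this integral converges absolutely for every $\eta$. Hence $D$ is analytic. By orthogonality, $D$ is $\Gamma_0$-a.e. constant, and the constant is $P_0(f)=0$. So $D$ vanishes on the support of $\Gamma_0$, and therefore everywhere. The uniqueness theorem for Laplace transforms gives $f=0$.

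Let $\xi>0$. Approximating a centered function with values $\pm1$, we find $\psi=\psi_g\ne0$ with $P_0(\psi^2)\le(1+\xi)P_0(|\psi|)^2$. For small $\varepsilon$, let $Q$ be the mixture with density $1+u\psi$, where $u=2(1+\xi)\varepsilon/P_0(|\psi|)$. Then
$$\|Q-P_0\|=(1+\xi)\varepsilon,\qquad K(Q)\le2(1+\xi)^3\varepsilon^2+O(\varepsilon^3).$$
A consistent estimator is at distance at least $\varepsilon$ from $P_0$ with $Q^n$-probability tending to 1. Apply Lemma 3, and let $\varepsilon\to0$ and then $\xi\to0$. □

PROOF OF THEOREM 4. (i) By the assumptions on $m$ and by concavity, $\sup_{\mathrm A_n}\Lambda(\mathbf y,\vartheta,\cdot)$ is finite and positive. So $\kappa$-maximizers exist at every $(\mathbf y,\vartheta)$ for $\kappa>0$.

Let $\mathbf x\in E_n(U,\varepsilon,\kappa)$, with corresponding $\vartheta$ and $\alpha$. We omit $\vartheta$ from the notation. Let $\mathbf y$ differ from $\mathbf x$ exactly in the coordinates of a set $D$ with $|D|\le un$, and let $\beta$ be a $\kappa$-maximizer at $\mathbf y$. Put $\rho_\nu:=m(x_\nu,\beta)/m(x_\nu,\alpha)$, which is positive for $\nu\notin D$, and
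$$L:=-|D|\log u-(n-|D|)\log(1-u).$$
Since $u\le\frac12$, we have $L\le nh(u)$.

Comparing $\alpha$ with $u\alpha+(1-u)\beta$ at $\mathbf x$ gives $\sum_1^n\log(u+(1-u)\rho_\nu)\le n\kappa$. Bound the terms below by $\log u$ for $\nu\in D$, and by $\log((1-u)\rho_\nu)$ otherwise. This yields
$$\sum_{\nu\notin D}\log\rho_\nu\le n\kappa+L.$$

Now let $\alpha':=(1-u)\alpha+u\beta$. By concavity, $m(y_\nu,\alpha')\ge u\,m(y_\nu,\beta)$ for $\nu\in D$, and $m(y_\nu,\alpha')\ge(1-u)\,m(y_\nu,\beta)/\rho_\nu$ for $\nu\notin D$. Therefore
$$\Lambda(\mathbf y,\alpha')\ge e^{-n\kappa-2L}\Lambda(\mathbf y,\beta).$$
Thus $\alpha'$ is a $(2\kappa+2h(u))$-maximizer at $\mathbf y$, and $d(\alpha')\ge\varepsilon-u$ by (1.12). This shows that $\mathbf y\in E_n(U,\varepsilon-u,2\kappa+2h(u))$. Lemma 4, applied to measurable subsets of full measure of $E_n(U,\varepsilon,\kappa)$ and of the complement of the latter set, gives (1.13).

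(ii) Clearly (b) implies (a). Assume (a), and let $\varepsilon>0$. We claim that there are an open set $U\ni\vartheta_0$ and $\kappa'>0$ with

$$P_0^n\big(E_n(U,\varepsilon/2,\kappa')\big)\le\tfrac12\qquad\text{for all large }n.\tag{2.5}$$

Otherwise, with $U_k$ a decreasing open neighborhood base at $\vartheta_0$, there are $n_1<n_2<\cdots$ such that $E_{n_k}(U_k,\varepsilon/2,1/k)$ has probability greater than $\frac12$. On this set let $(\vartheta^{(n_k)},\alpha^{(n_k)})$ be a pair as in its definition. In all other cases take $\vartheta^{(n)}=\vartheta_0$ and an $n^{-1}$-maximizer. This defines an a.m.l. sequence whose preliminary estimators fulfill (1.5), and it violates (a).

Choose $u\le\min\{\varepsilon/2,\frac12\}$ and $\kappa$, both positive, with $2\kappa+2h(u)\le\kappa'$. By (1.13) and (2.5), $P_0^n(E_n(U,\varepsilon,\kappa))\le2e^{-nu^2/2}$ for large $n$. Hence every a.m.l. sequence satisfies, for large $n$,
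$$P_0^n\{d(\alpha^{(n)})\ge\varepsilon\}\le2e^{-nu^2/2}+P_0^n\{\vartheta^{(n)}\notin U\}.$$
Together with (1.5) this gives (b). □
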